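\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the conditioning and backward error formulas
for eigenvalue problems with eigenvector nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lithell, Janssens, Jarlebring, Meerbergen and Michiels recently found formulas
for the condition numbers and backward errors of real, scaling invariant
eigenvalue problems $A(v)v=\lambda v$ with $A(v)=\sum_i f_i(v)A_i$. The matrices
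$A_i$ undergo general or symmetric perturbations, measured in the spectral or
the Frobenius norm. The condition numbers concern simple eigenpairs of
continuously differentiable problems, and the relative eigenvalue condition
number requires $\lambda\neq0$. We give one short proof of all these formulas.
In coordinates where $v=e_1$, the linearized problem is block triangular, and a
perturbation acts through a single vector that ranges over an explicit
ellipsoid. Each formula can be read off from this ellipsoid.
\end{abstract}

\section{Introduction}\label{sec:intro}

The accuracy of a computed eigenpair is usually judged by two numbers. The
backward error says how far the data must move to make the pair exact, and the
condition number says how strongly the solution reacts to such a move. Explicit
expressions for both are classical for generalized \cite{HH98} and polynomial
\cite{Tis00} eigenvalue problems. This note concerns the eigenvalue problem with
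eigenvector nonlinearities (NEPv)
\begin{equation}\label{eq:nepv}
  A(v)v=\lambda v,\qquad A(v)=\sum_{i=1}^m f_i(v)A_i,\qquad
  (\lambda,v)\in\R\times(\R^n\setminus\{0\}),
\end{equation}
where $A_i\in\R^{n\times n}$ and the real functions $f_i$ are scaling invariant:
\begin{equation}\label{eq:scale}
  f_i(tx)=f_i(x)\qquad\text{for all }t>0,\ x\neq0 .
\end{equation}
A problem posed on the unit sphere, such as a discretized Gross--Pitaevskii
equation, takes this form once its coefficient functions are evaluated at
$x/\norm{x}$; see \cite{JKM14}.

Perturbation bounds for a subspace version of the NEPv are given in
\cite{CJB20,TL21}. For \eqref{eq:nepv}, Lithell, Janssens, Jarlebring,
Meerbergen and Michiels \cite{LJJMM26} determined the eigenvalue condition
number, the eigenvector condition number and the backward error exactly. Their
proof is the only one we know of. It uses one nonsingularity lemma for a bordered
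Jacobian and another for a compressed Jacobian. It then establishes nine bounds,
each with its own extremal perturbation: three by rank-one matrices, three by
Householder reflectors, and three by trace inequalities.

We prove the same results from two short lemmas. Lemma~\ref{lem:ellipsoid}
identifies the set of all vectors that an admissible perturbation can add to the
equation, and it replaces the nine extremal arguments. Lemma~\ref{lem:branch}
obtains the perturbed eigenpair and both of its derivatives from one block
triangular system, so that neither nonsingularity lemma is needed. Apart from
elementary calculus and linear algebra, we use only the implicit function
theorem. The symmetry of the $A_i$ and the invariance \eqref{eq:scale} for $t<0$,
both assumed in \cite{LJJMM26}, are not required.

The formulas are due to \cite{LJJMM26}, and the tools come from the linear
theory. Splitting off an eigenvector by an orthogonal change of basis is a
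standard device \cite{Ste73}; see \cite{GLO20} for its history and for a related
use of the implicit function theorem. That $v$ is an eigenvector of the Jacobian
was observed in \cite[Lemma~2.1]{JKM14}. For $m=1$, Lemma~\ref{lem:ellipsoid}
restates the known solution of the minimal norm mapping problem
\cite{BDV89,Tis03,MMT08}, which is treated in the same block coordinates in
\cite{AA14}. The way a perturbation is shared among the coefficients is taken
from \cite{Tis00,LJJMM26}. The idea of describing the whole set of first order
effects appears in Karow's work \cite{Kar10} on structured condition numbers; see
also \cite{KKT06}. Our contribution is to combine these ideas into a single
argument for \eqref{eq:nepv}, and we prove what we use from them.

Section~\ref{sec:prelims} fixes the coordinates and describes the ellipsoid. The
condition numbers follow in Section~\ref{sec:cond} and the backward errors in
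Section~\ref{sec:back}. Section~\ref{sec:example} works out an example, and
Section~\ref{sec:conc} concludes.

\medskip
\noindent\textit{Notation.}
Vectors carry the Euclidean norm $\norm{\cdot}$, and $\norm{\cdot}_*$ with
$*\in\{2,F\}$ is the spectral or Frobenius norm. We split a column vector as
$g=(g_1,g_2)$, with $g_1\in\R$ and $g_2\in\R^{n-1}$. We write as if $n\geq2$; for
$n=1$, delete the second blocks. A prime denotes the derivative with respect to
$\varepsilon$ at $\varepsilon=0$.

\section{Preliminaries}\label{sec:prelims}

Given weights $w_i\geq0$, we perturb $A$ to
\[
  A_\varepsilon(x)=\sum_{i=1}^m f_i(x)(A_i+\varepsilon E_i),
  \qquad \norm{E_i}_*\leq w_i .
\]
There are four \emph{perturbation models}: the $E_i$ are either general or
symmetric real matrices, and $*$ is either $2$ or $F$. We fix one model and call
the corresponding tuples $(E_1,\dots,E_m)$ \emph{admissible}. Put
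\begin{equation}\label{eq:alpha}
  \alpha(v)=\sum_{i=1}^m|f_i(v)|\,w_i,\qquad
  \sigma=\begin{cases}
    2&\text{for symmetric $E_i$ and the Frobenius norm},\\
    1&\text{in the other three models}.
  \end{cases}
\end{equation}

Each result below involves one nonzero vector $v$, an exact or approximate
eigenvector, and in the proofs \emph{we may assume that $v=e_1$}. Indeed, by
\eqref{eq:scale}, all quantities we consider are unchanged when $v$ is multiplied
by a positive number, so let $\norm{v}=1$. Take an orthogonal $Q$ with $Qe_1=v$,
and replace $f_i(x)$, $A_i$, $E_i$ by $f_i(Qx)$, $Q^\T A_iQ$, $Q^\T E_iQ$. This
change of basis preserves eigenvalues, norms, angles and admissibility.

At $v$, the perturbation adds $\varepsilon g$ to $A(v)v$, where
\begin{equation}\label{eq:g}
  g=\sum_{i=1}^m f_i(v)E_iv .
\end{equation}
The first lemma lists the possible values of $g$.

\begin{lemma}\label{lem:ellipsoid}
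Let $v=e_1$ and $N(g)=(g_1^2+\sigma\norm{g_2}^2)^{1/2}$. As $(E_1,\dots,E_m)$
ranges over the admissible tuples, the vector \eqref{eq:g} ranges over exactly
the ellipsoid $\{g:N(g)\leq\alpha(v)\}$.
\end{lemma}

\begin{proof}
We have $N(E_ie_1)\leq\norm{E_i}_*$. For $\sigma=1$, this says that a column is
no longer than the norm of the matrix. For $\sigma=2$, it holds because the
off-diagonal entries of the first column occur again in the first row. Since $N$
is a norm, the triangle inequality gives $N(g)\leq\alpha(v)$.

Conversely, $g=0$ arises from $E_i=0$, so let $0<N(g)\leq\alpha(v)$. After an
orthogonal change of the last $n-1$ coordinates, $g=(a,b,0,\dots,0)$. Let $E$ be
zero outside its leading $2\times2$ block, and let that block be
\[
  \underset{\text{general}}{\begin{bmatrix}a&0\\b&0\end{bmatrix}},\qquad
  \underset{\text{symmetric, }*=2}{\begin{bmatrix}a&b\\b&-a\end{bmatrix}},\qquad
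  \underset{\text{symmetric, }*=F}{\begin{bmatrix}a&b\\b&0\end{bmatrix}},
\]
according to the model. Then $Ee_1=g$ and $\norm{E}_*=N(g)$; for the middle
block, note that its square is $(a^2+b^2)I$. Hence the matrices
$E_i=\sign(f_i(v))\,w_iE/\alpha(v)$ are admissible and satisfy \eqref{eq:g}.
\end{proof}

\section{Conditioning}\label{sec:cond}

Throughout this section, $(\lambda,v)$ is an eigenpair of \eqref{eq:nepv}. We
assume that $A$, and each $f_i$ with $w_i>0$, is continuously differentiable near
$v$. This is the smoothness of the perturbed problem that is needed in
\cite{LJJMM26} to define the condition numbers. Let $J$ be the Jacobian of
$x\mapsto A(x)x$ at $v$. Differentiating $A(tv)(tv)=t\lambda v$ at $t=1$ gives
$Jv=\lambda v$.

\begin{definition}
The eigenpair $(\lambda,v)$ is \emph{simple} if $\lambda$ is an algebraically
simple eigenvalue of $J$.
\end{definition}

With $v=e_1$, the identity $Jv=\lambda v$ says that
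\begin{equation}\label{eq:block}
  J-\lambda I=\begin{bmatrix}0&c^\T\\0&D\end{bmatrix}
\end{equation}
for some vector $c$ and square matrix $D$. The eigenvalues of this matrix are $0$
and those of $D$, so the pair is simple exactly when $D$ is nonsingular. In that
case \eqref{eq:block} shows that
\begin{equation}\label{eq:u}
  u=(1,\,-D^{-\T}c)
\end{equation}
is a left eigenvector of $J$ for $\lambda$. It is unique up to a scalar factor,
and $u^\T v=1$.

We use the implicit function theorem \cite[Theorem~9.28]{Rud76} in the following
form. Let $G:\R^n\times\R\to\R^n$ be $C^1$ near the origin and vanish there, with
differential $(z,\varepsilon)\mapsto Mz+\varepsilon g$, where $M$ is nonsingular.
Then the zeros of $G$ near the origin form the graph of a $C^1$ function
$z(\varepsilon)$, and $Mz'=-g$.

\begin{lemma}\label{lem:branch}
Let $(\lambda,v)$ be simple, with $v=e_1$, and fix an admissible tuple. For small
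$\varepsilon$, the problem $A_\varepsilon(x)x=\mu x$, $\norm{x}=\norm{v}$, has a
unique solution $(\mu,x)=(\lambda(\varepsilon),v(\varepsilon))$ near
$(\lambda,v)$. It is $C^1$ in $\varepsilon$, and with $g$ and $u$ from
\eqref{eq:g} and \eqref{eq:u},
\begin{equation}\label{eq:deriv}
  \lambda'=u^\T g,\qquad v'=(0,\,-D^{-1}g_2).
\end{equation}
\end{lemma}

\begin{proof}
The unit vectors near $e_1$ are
$x=\bigl((1-\norm{y}^2)^{1/2},\,y\bigr)=e_1+(0,y)+O(\norm{y}^2)$, with
$y\in\R^{n-1}$ small. Write $\mu=\lambda+s$. As a function of
$(s,y,\varepsilon)$, the vector $A_\varepsilon(x)x-\mu x$ is $C^1$ and vanishes
at the origin, where its differential is
\[
  (J-\lambda I)\begin{bmatrix}0\\y\end{bmatrix}-se_1+\varepsilon g
  =\begin{bmatrix}-1&c^\T\\0&D\end{bmatrix}
   \begin{bmatrix}s\\y\end{bmatrix}+\varepsilon g .
\]
The block triangular matrix is nonsingular, so the implicit function theorem
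applies. Back substitution gives $y'=-D^{-1}g_2$ and $s'=g_1+c^\T y'=u^\T g$.
\end{proof}

Existence and uniqueness carry over to any $v\neq0$ by the reduction in
Section~\ref{sec:prelims}. The normalization $\norm{v}^2=2$ of \cite{LJJMM26} is
thus included.

\subsection{Eigenvalue condition number}

\begin{definition}
For a simple eigenpair with $\lambda\neq0$, the \emph{eigenvalue condition
number} $\kappa(\lambda)$ is the supremum of $|\lambda'|/|\lambda|$ over all
admissible tuples.
\end{definition}

\begin{theorem}\label{thm:value}
Let $(\lambda,v)$ be a simple eigenpair with $\lambda\neq0$. Let $u$ be a left
eigenvector of $J$ for $\lambda$, and let $\theta$ be the angle between $u$ and
$v$. Then
\[
  \kappa(\lambda)=\frac{\alpha(v)\,\norm{u}\,\norm{v}}{|\lambda|\,|u^\T v|}\;\beta,
  \qquad \beta=\Bigl(\cos^2\theta+\frac{\sin^2\theta}{\sigma}\Bigr)^{1/2}.
\]
Thus $\beta=\sqrt{(1+\cos^2\theta)/2}$ for symmetric perturbations in the
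Frobenius norm, and $\beta=1$ in the other three models.
\end{theorem}

\begin{proof}
The formula does not depend on the scaling of $u$, so take $v=e_1$ and $u$ as in
\eqref{eq:u}, with $u^\T v=1$. By Lemmas~\ref{lem:ellipsoid} and~\ref{lem:branch},
\[
  |\lambda|\,\kappa(\lambda)=\max_{N(g)\leq\alpha(v)}|u^\T g|
  =\alpha(v)\bigl(u_1^2+\norm{u_2}^2/\sigma\bigr)^{1/2}.
\]
The last step is the Cauchy--Schwarz inequality, with its equality case, for
$(u_1,u_2/\sqrt\sigma)$ and $(g_1,\sqrt\sigma\,g_2)$. Finally,
$u_1=\norm{u}\cos\theta$ and $\norm{u_2}=\norm{u}\sin\theta$.
\end{proof}

\subsection{Eigenvector condition number}

\begin{definition}
For a simple eigenpair, the \emph{eigenvector condition number} $\kappa(v)$ is
the supremum of $\norm{v'}/\norm{v}$ over all admissible tuples.
\end{definition}

\begin{theorem}\label{thm:vector}
Let $(\lambda,v)$ be a simple eigenpair, and let the columns of
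$V\in\R^{n\times(n-1)}$ be any basis of $v^\perp$. Then $V^\T(J-\lambda I)V$ is
nonsingular, and
\[
  \kappa(v)=\frac{\alpha(v)}{\sqrt\sigma}\,
  \bigl\|V\bigl(V^\T(J-\lambda I)V\bigr)^{-1}V^\T\bigr\|_2 .
\]
Thus symmetry reduces $\kappa(v)$ by the factor $1/\sqrt2$ in the Frobenius norm,
and leaves it unchanged in the spectral norm.
\end{theorem}

\begin{proof}
Take $v=e_1$. By Lemma~\ref{lem:ellipsoid}, $g_2$ ranges over the ball of radius
$\alpha(v)/\sqrt\sigma$, so \eqref{eq:deriv} gives
$\kappa(v)=\alpha(v)\norm{D^{-1}}_2/\sqrt\sigma$. Moreover,
$V=\left[\begin{smallmatrix}0\\S\end{smallmatrix}\right]$ with $S$ nonsingular.
Hence $V^\T(J-\lambda I)V=S^\T DS$ is nonsingular, and the matrix in the
statement equals $\diag(0,D^{-1})$.
\end{proof}

\section{Backward error}\label{sec:back}

This section needs neither smoothness nor simplicity.

\begin{definition}
Let $\tilde\lambda\in\R$ and $\tilde v\neq0$. The \emph{backward error}
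$\eta(\tilde\lambda,\tilde v)$ is the least $|\varepsilon|$ such that
$A_\varepsilon(\tilde v)\tilde v=\tilde\lambda\tilde v$ for some admissible
tuple. The \emph{eigenvector backward error} is
$\eta(\tilde v)=\min_{\tilde\lambda}\eta(\tilde\lambda,\tilde v)$.
\end{definition}

If $\alpha(\tilde v)=0$, then no admissible perturbation changes $A(\tilde v)$,
so we exclude this case.

\begin{theorem}\label{thm:back}
Suppose that $\alpha(\tilde v)>0$. Let
$r=A(\tilde v)\tilde v-\tilde\lambda\tilde v$, and let $\vartheta$ be the angle
between $r$ and $\tilde v$ (arbitrary if $r=0$). Then
\[
  \eta(\tilde\lambda,\tilde v)
  =\frac{\norm{r}}{\alpha(\tilde v)\,\norm{\tilde v}}\;\gamma,
  \qquad \gamma=(\cos^2\vartheta+\sigma\sin^2\vartheta)^{1/2}.
\]
Thus $\gamma=\sqrt{1+\sin^2\vartheta}$ for symmetric perturbations in the
Frobenius norm, and $\gamma=1$ in the other three models. In every model, the
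minimum over $\tilde\lambda$ is attained at the Rayleigh quotient
$\rho=\tilde v^\T A(\tilde v)\tilde v/\tilde v^\T\tilde v$, and
\[
  \eta(\tilde v)=\sqrt\sigma\;
  \frac{\norm{A(\tilde v)\tilde v-\rho\tilde v}}{\alpha(\tilde v)\,\norm{\tilde v}} .
\]
\end{theorem}

\begin{proof}
Take $\tilde v=e_1$. The constraint reads $r+\varepsilon g=0$, with $g$ formed as
in \eqref{eq:g} at $\tilde v$. By Lemma~\ref{lem:ellipsoid}, it can be met
exactly when $N(r)\leq|\varepsilon|\,\alpha(\tilde v)$. Hence
$\eta(\tilde\lambda,\tilde v)=N(r)/\alpha(\tilde v)$, and $N(r)=\gamma\norm{r}$.
Furthermore, $r_1=\rho-\tilde\lambda$, while $r_2$ does not depend on
$\tilde\lambda$. So $N(r)$ is least at $\tilde\lambda=\rho$, where it equals
$\sqrt\sigma\,\norm{r}$.
\end{proof}

\begin{remark}[Correspondence with the original statements]
In the notation of \cite[Sections~3 and~4]{LJJMM26}, the case $\sigma=1$ of
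Theorems~\ref{thm:value}, \ref{thm:vector} and~\ref{thm:back} gives the formulas
for $\kappa$, $\kappa^{(2)}_{\mathrm{sym}}$, $\eta$ and
$\eta^{(2)}_{\mathrm{sym}}$. The case $\sigma=2$ gives those for
$\kappa^{(F)}_{\mathrm{sym}}$ and $\eta^{(F)}_{\mathrm{sym}}$. The optimality of
the Rayleigh quotient is stated there for general perturbations, and
Theorem~\ref{thm:back} covers the symmetric models as well.
\end{remark}

\section{Illustration}\label{sec:example}

In \cite[Section~5.1]{LJJMM26} a symmetric NEPv is constructed that has the
eigenpair $(n,e_1)$ and whose Jacobian there is Wilkinson's upper bidiagonal
matrix, with diagonal $n,n-1,\dots,1$ and all superdiagonal entries equal to $n$.
This example is already in the form \eqref{eq:block}, and \eqref{eq:u} gives
$u=(1,\,n,\,n^2/2!,\,\dots,\,n^{n-1}/(n-1)!)$. By Theorem~\ref{thm:value},
\[
  \kappa(\lambda)=\frac{\alpha(e_1)}{n}
  \Bigl(1+\frac1\sigma\sum_{k=1}^{n-1}\frac{n^{2k}}{(k!)^2}\Bigr)^{1/2}.
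\]
For $n=2$, $\alpha(e_1)=2$ and $\sigma=1$, this is $\sqrt5\approx2.2$, in
agreement with the value tabulated there.

\section{Conclusions and outlook}\label{sec:conc}

The conditioning and the backward error of \eqref{eq:nepv} are governed by one
ellipsoid. The absolute eigenvalue condition number is its support function at
the left eigenvector normalized by $u^\T v=1$. The eigenvector condition number
is the radius of its image under $g\mapsto D^{-1}g_2$. The backward error is the
factor by which it must be dilated to reach the residual. Symmetry matters only
in the Frobenius norm, which counts off-diagonal entries twice.

The proof of Lemma~\ref{lem:branch} uses nothing about the norm or the structure
of the $E_i$. For other classes of perturbations, such as sparse or Toeplitz
matrices, the remaining task is therefore to describe the set of vectors
\eqref{eq:g}.

\end{document}
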